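\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{construction}[thm]{Construction}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\irr}{irr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Is the regular decomposition regular? A sharp threshold for minimum description length partitions}
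\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regular decomposition of a graph is the partition of its nodes that minimizes the length of a block model code. The method is named after Szemer\'edi's regularity lemma, and we ask whether its output is regular in Szemer\'edi's sense when the input graph is arbitrary. For a graph with $n$ nodes whose optimal partition has $k=o(n)$ blocks, regularity is guaranteed if and only if $k^3\log n=o(n^2)$. Below this threshold there are no exceptional pairs, apart from those involving unusually small blocks. Above it, almost every pair can be irregular. For all $\sqrt n\ll k\ll n$ we find the asymptotic value of the worst-case irregularity, including the constant. It is given by the inverse of the binary entropy function and saturates at $1/8$.
\end{abstract}

\tableofcontents

\section{Introduction}

A large graph is often summarized by a partition of its nodes together with the table of link densities between the blocks. There are two standards by which such a summary can be judged. In information theory, a partition is good if it gives a short description of the graph. In graph theory, it is good if the links between most pairs of blocks are spread evenly, as in Szemer\'edi's Regularity Lemma (SRL) \cite{szem}. The second property is what allows one to infer, from the table alone, the number of links between subsets of two blocks, or the number of triangles spanned by three blocks.

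The Regular Decomposition method of Reittu, Bazs\'o and Norros \cite{rbn} takes its motivation from the second standard and its objective function from the first. Following the Minimum Description Length (MDL) principle, it selects the partition with the shortest block model code. In \cite[Section 3.5]{rbn} the authors report that the selected structure usually looks regular, and they show that a regular partition may compress badly. A user of the method needs the opposite direction: \emph{must the partition that compresses best be regular?}

The usual proof of SRL suggests a positive answer, since an irregular partition has a refinement that fits the graph better. That refinement has about $k2^k$ blocks, however, and the code can afford it only when $k=O(\log n)$. We show that the guarantee extends much further, and that it ends at
\[
k\asymp (n^2/\log n)^{1/3}.
\]
The order of magnitude has a simple explanation. Repairing one irregular pair of blocks of size $m=n/k$ saves order $m^2$ bits, whereas each new block adds $k$ entries to the table. The main work is to prove that no other partition, however different, can exploit the irregularity at a better price. The best price turns out to come from a non-local change: one block is broken into singletons, and many other blocks are cut in two according to their links to it. Per repaired pair, this costs half as much as cutting the two blocks of the pair.

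Our contributions are (i) discrepancy, spectral and degree bounds for the MDL partition of every graph, (ii) the exact asymptotics of the worst-case irregularity when $\sqrt n\ll k\ll n$, which is our main result, Theorem \ref{mainthm}, and (iii) graphs whose unique MDL partition has almost no regular pairs.

Section \ref{basicsec} defines irregularity and the code. Section \ref{resultsec} states the results, and Sections \ref{allsec} and \ref{mainsec} prove them. The entropy inequalities and tail bounds used on the way are collected in Appendix \ref{appsec}.

\subsection{Related work}

Rosvall and Bergstrom \cite{rosvall} and Peixoto \cite{peixoto} introduced MDL for block models. The code studied here is from \cite{rbn}. That paper and its sequel \cite{nrb} show that the code identifies the blocks of a fixed stochastic block model among partitions without small blocks. Wang and Bickel \cite{wang} and Cerqueira and Leonardi \cite{cerq} prove the consistency of other criteria, and Olhede and Wolfe \cite{olhede} fit block models to graphs sampled from smooth graphons. All these results assume a random input. We know of no earlier result on the regularity of the MDL partition of an arbitrary graph.

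The principle that a partition admitting no profitable refinement is pseudo-random goes back to \cite{szem}, and it underlies all our upper bounds. Tao \cite{tao} put it in terms of entropy, and Pascadi \cite{pascadi} derives regularity lemmas by balancing energy against complexity. In those arguments the allowed complexity is chosen to make the proof work. Here it is dictated by the code. Exceptional pairs cannot be avoided in SRL, and Conlon and Fox \cite{conlon} estimated their number. This is compatible with Corollary \ref{noexcor}, because the number of blocks of an MDL partition may grow with $n$.

Our construction gives each pair of blocks its own hidden bipartitions. This device is due to Gowers \cite{gowers}, and we use a single layer of it, in a form close to those of Moshkovitz and Shapira \cite{mosh} and Fox and Lov\'asz \cite{foxlov}. In those papers the task is to prove that all small partitions are irregular. In ours the irregularity is evident, and the task is to prove that one given partition is the exact minimizer of the code length.

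\section{Basics and definitions}\label{basicsec}

Logarithms are natural. We write $H(p)$ for the binary entropy, $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence of Bernoulli distributions, and $H(\eta)$ for the entropy of the relative block sizes of a partition $\eta$. For $|x|\le1$, let
\[
\psi(x)=\log2-H\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
This function is convex and maps $[0,1]$ increasingly onto $[0,\log 2]$. The series shows that
\begin{equation}\label{psi}
x^2/2\le\psi(x)\le x^2\log2,\qquad \psi(ax)\le a^2\psi(x)\quad(|a|\le1).
\end{equation}

\subsection{Regular pairs and irregularity}

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes. For disjoint $X,Y\subseteq V$, let $e(X,Y)$ be the number of links between them and $d(X,Y)=e(X,Y)/(|X||Y|)$. A pair $(A,B)$ is \emph{$\epsilon$-regular} if $|d(X,Y)-d(A,B)|<\epsilon$ for all $X\subseteq A$ and $Y\subseteq B$ with $|X|>\epsilon|A|$ and $|Y|>\epsilon|B|$. We measure the failure of regularity as in \cite{lovszeg,foxlov}, counting pairs of distinct blocks.

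\begin{definition}
The \emph{irregularity} of a partition $\xi$ of $V$ is
\[
\irr(G,\xi)=\frac1{n^2}\sum_{A\ne B}\disc(A,B),
\]
where the sum is over ordered pairs of blocks and
\[
\disc(A,B)=\max_{X\subseteq A,\,Y\subseteq B}\big|e(X,Y)-d(A,B)|X||Y|\big|.
\]
\end{definition}

For partitions into blocks of equal size, $\irr\to0$ if and only if, for each fixed $\epsilon$, the proportion of pairs that are not $\epsilon$-regular tends to zero. We denote by $R_{AB}$ the $A\times B$ matrix with entries $1_{\{u,v\}\in E}-d(A,B)$, and by $\|R_{AB}\|$ its largest singular value.

\subsection{The block model code}

A partition $\eta$ with $q$ blocks divides the node pairs into $\binom{q+1}2$ \emph{cells} $c=[P,Q]$, where $P,Q\in\eta$ may coincide. A cell contains $N_c$ node pairs and $e_c$ links, and its density is $d_c=e_c/N_c$. Terms with a factor $N_c=0$ are read as zero.

\begin{definition}[{\cite[Section 4.1]{rbn}}]
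The length of the block model code is $L(G|\eta)=K(\eta)+F(\eta)$, where
\[
K(\eta)=\sum_{P\in\eta}\ell(|P|)+\sum_c\ell(e_c)+nH(\eta),\qquad
F(\eta)=\sum_cN_cH(d_c),
\]
and $\ell(x)$ is the code length of the integer $x\ge0$. An \emph{MDL partition} of $G$ is a minimizer of $L(G|\cdot)$ over all partitions of $V$.
\end{definition}

In the notation of \cite{rbn}, $K=L_1+L_2+L_3$ and $F=L_4+L_5$. We assume only that $\ell$ is non-decreasing and that
\begin{equation}\label{ell}
\ell(0)>\log2,\qquad \ell(x)\ge\ell(0)+\log(1+x),\qquad \ell(x)\sim\log x\quad(x\to\infty).
\end{equation}
The letter $C$ denotes positive constants that depend only on $\ell$, unless a subscript says otherwise.

\begin{remark}
Rissanen's code \cite{rissanen}, which is the one used in \cite{rbn}, satisfies \eqref{ell}. Its length in bits is $\log_2(2.865\ldots)+l^*(x+1)$, where $l^*$ is the sum of the positive iterated binary logarithms. The additive constant and the shift are suppressed in \cite{rbn}. They must be kept when all partitions compete, since otherwise the partition into singletons would have nominal length $n\log n$ for every graph.
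\end{remark}

\section{Regularity of MDL partitions}\label{resultsec}

\subsection{Bounds for every graph}

\begin{thm}\label{allthm}
Let $\xi$ be an MDL partition of any graph with $n$ nodes, and let $k=|\xi|$ and $m=n/k$. The following hold.
\begin{enumerate}
\item\label{cl-disc} For distinct $A,B\in\xi$ and non-empty $X\subseteq A$, $Y\subseteq B$,
\[
|X||Y|\,D\big(d(X,Y)\|d(A,B)\big)\le|A|H\Big(\frac{|X|}{|A|}\Big)+|B|H\Big(\frac{|Y|}{|B|}\Big)+Ck\log n.
\]
\item\label{cl-irr} $\irr(G,\xi)^2\le C\big(k/n+k^3n^{-2}\log n\big)$.
\item\label{cl-spec} For distinct $A,B\in\xi$, \ $\|R_{AB}\|^2\le C\big(|A|+|B|+(k+\log n)\log^2n\big)$.
\item\label{cl-deg} For every $A\in\xi$ and every $u\in A$,
\[
\sum_{B\ne A}|B|\,\big|d(\{u\},B)-d(A,B)\big|\le Cn\sqrt{\log(2m)/m}.
\]
\item\label{cl-weak} For disjoint $X,Y\subseteq V$, with $d_{uv}$ the density of the cell containing $\{u,v\}$,
\[
\Big|e(X,Y)-\sum_{u\in X,\,v\in Y}d_{uv}\Big|\le Cn^2\sqrt{1/n+\log(2m)/m^2}.
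\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{allsec}. By Claims \ref{cl-deg} and \ref{cl-weak}, an MDL partition with $k=o(n)$ always has two weak forms of regularity: regularity of degrees (compare \cite{garbe}) and that of Frieze and Kannan \cite{frieze}. Any pair of density $d$ has $\|R_{AB}\|^2\ge d(1-d)\max\{|A|,|B|\}$, by comparison with the Frobenius norm. Thus Claim \ref{cl-spec} is optimal up to a constant for pairs with $d$ away from $0$ and $1$ and with $|A|+|B|\ge(k+\log n)\log^2n$.

\begin{corollary}\label{noexcor}
There is $\delta>0$, depending only on $\ell$, such that if $k\le\delta\epsilon^5n$ and $k^3\log n\le\delta\epsilon^6n^2$, then \emph{every} pair of blocks of $\xi$ with sizes at least $\epsilon n/k$ is $\epsilon$-regular. The other blocks contain at most $\epsilon n$ nodes in total.
\end{corollary}
\begin{proof}
If such a pair is not $\epsilon$-regular, Claim \ref{cl-disc} and Pinsker's inequality $D(x\|p)\ge2(x-p)^2$ give $2\epsilon^4|A||B|\le|A|+|B|+Ck\log n$. Dividing by $|A||B|$ yields $2\epsilon^4\le(2+C)\delta\epsilon^4$, which is false for small $\delta$.
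\end{proof}

\subsection{The worst-case irregularity}

Let $\Delta(n,k)$ be the maximum of $\irr(G,\xi)$ over all graphs $G$ with $n$ nodes and all their MDL partitions $\xi$ with exactly $k$ blocks. If there is no such pair $(G,\xi)$, set $\Delta(n,k)=0$.

\begin{thm}\label{mainthm}
Let $n\to\infty$ with $k/\sqrt n\to\infty$ and $k/n\to0$. Then
\[
\Delta(n,k)\sim\frac18\,\psi^{-1}\big(\min\{\tau,\log2\}\big),\qquad\text{where}\quad
\tau=\frac{2k^3\log(n/k)}{n^2}.
\]
This value is attained asymptotically by graphs whose MDL partition is unique and has block sizes differing by at most one. If $\liminf\tau\ge\log2$, these graphs can be chosen so that, for every fixed $\epsilon<1/2$, only $o(k^2)$ pairs of blocks are $\epsilon$-regular.
\end{thm}
\begin{proof}
The argument occupies Section \ref{mainsec}. The upper bound is Proposition \ref{upperprop}. The other assertions follow from Propositions \ref{irrprop} and \ref{optprop}, on letting the parameter $\beta$ of Construction \ref{constr} tend to zero sufficiently slowly.
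\end{proof}

\begin{corollary}
Let $k=o(n)$. Then $\Delta(n,k)\to0$ if and only if $k^3\log n=o(n^2)$. If $k^3n^{-2}\log n\to a\in(0,\infty]$, then
\[
\Delta(n,k)\to\tfrac18\,\psi^{-1}\big(\min\{2a/3,\log2\}\big).
\]
\end{corollary}
\begin{proof}
Under the last hypothesis $k/\sqrt n\to\infty$ and $\tau\to2a/3$, so Theorem \ref{mainthm} gives the limit. Applied to subsequences, this also gives the necessity of $k^3\log n=o(n^2)$. Sufficiency is Claim \ref{cl-irr} of Theorem \ref{allthm}.
\end{proof}

\begin{remark}
The upper bounds use only that no refinement of $\xi$ has a shorter code. For $k=O(\sqrt n)$ we prove the upper bound of Theorem \ref{allthm} but no matching lower bound.
\end{remark}

\section{Proof of Theorem \ref{allthm}}\label{allsec}

Let $\eta$ refine $\xi$, and write $\hat c$ for the cell of $\xi$ that contains the cell $c$ of $\eta$. We call $K(\eta)-K(\xi)$ the \emph{cost} of the refinement, and
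\begin{equation}\label{gain}
F(\xi)-F(\eta)=\sum_cN_cD(d_c\|d_{\hat c})\ge2\sum_cN_c(d_c-d_{\hat c})^2
\end{equation}
its \emph{gain}. If $\xi$ is an MDL partition, the gain never exceeds the cost.

\begin{lem}\label{cutlem}
Let $\eta$ have $q$ blocks. The cost of cutting a block $P$ into two non-empty blocks $X$ and $P\setminus X$ is at most
\begin{equation}\label{cut}
|P|H(|X|/|P|)+2\ell(n^2)+\sum_{Q\in\eta}\ell(|X||Q|).
\end{equation}
In particular, it is at most
\[
\text{\rm(a)}\quad|P|H(|X|/|P|)+Cq\log n,\qquad\qquad\text{\rm(b)}\quad C|X|\,q\log(2n/q).
\]
\end{lem}
\begin{proof}
The first term of \eqref{cut} is the increase of $nH(\eta)$. By monotonicity, the $\ell$-terms that involve $P\setminus X$ but not $X$ are bounded by the old terms for $P$. Those that involve $X$ are bounded by the rest of \eqref{cut}. Since $\ell(x)\le C\log(2+x)$, (a) follows. For (b), the sum in \eqref{cut} is at most $C|X|q\log(2+n/q)$ by concavity. The other terms are at most $C|X|\log n$, and $\log n\le q\log(2n/q)$ for $1\le q\le n$.
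\end{proof}

\begin{proof}[Proof of Theorem \ref{allthm}]
Claim \ref{cl-disc}: Cut $X$ out of $A$ and $Y$ out of $B$, omitting trivial cuts. Keep only the cell $[X,Y]$ in \eqref{gain}, and use (a).

Claim \ref{cl-irr}: Claim \ref{cl-disc} gives $\disc(A,B)^2\le C|A||B|(|A|+|B|+k\log n)$. By the Cauchy--Schwarz inequality, $\sum_{A\ne B}\disc(A,B)\le Cn(2nk+k^3\log n)^{1/2}$.

Claim \ref{cl-spec}: We round singular vectors geometrically, in the spirit of \cite{bilu}. Take unit vectors with $x^TR_{AB}y=\|R_{AB}\|$. Round each coordinate of $x$ towards zero into the set $\{0\}\cup\{\pm\frac18(\frac98)^j|A|^{-1/2}:j\ge0\}$. The result $x'$ satisfies $|x_u-x'_u|\le\frac18\max\{|x_u|,|A|^{-1/2}\}$, so $\|x-x'\|\le\sqrt2/8$, and $\|x'\|\le1$. Define $y'$ in the same way. If $P$ and $Q$ run over the level sets of $x'$ and $y'$, then
\[
\tfrac12\|R_{AB}\|\le x'^TR_{AB}y'\le\Big(\sum_{P,Q}|P||Q|\big(d(P,Q)-d(A,B)\big)^2\Big)^{1/2}.
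\]
There are at most $C\log n$ level sets. A level set with index $j$ contains at most a fraction $64(8/9)^{2j}$ of its block, so the two partitions into level sets have bounded entropy. By repeated use of (a), this refinement costs at most $C(|A|+|B|)+C(k+\log n)\log^2n$. Now apply \eqref{gain}.

Claim \ref{cl-deg}: We may assume $|A|>1$. Cutting out $\{u\}$ and using (b) gives
\[
2\sum_{B\ne A}|B|\big(d(\{u\},B)-d(A,B)\big)^2\le Ck\log(2m),
\]
and the claim follows by Cauchy--Schwarz.

Claim \ref{cl-weak}: Cut every block into at most three parts along $X$ and $Y$. Each cell is divided into at most nine cells, so the cost is at most
\[
n\log3+C\sum_{A,B\in\xi}\log(2+|A||B|)\le n\log 3+Ck^2\log(2m).
\]
The node pairs between $X$ and $Y$ form a union of the new cells. Apply \eqref{gain} and Cauchy--Schwarz.
\end{proof}

\section{Proof of Theorem \ref{mainthm}}\label{mainsec}

Throughout this section, $m=n/k$, $\bar m=\lceil m\rceil$ and $r_*=\psi^{-1}(\min\{\tau,\log2\})$. The hypotheses say that $m\to\infty$ and $k/m\to\infty$. Using \eqref{psi} and $\log n=2\log m+\log(k/m)$, we have
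\begin{equation}\label{scales}
\tau m^2=2k\log m,\qquad r_*^2\ge\min\{\tau,1\}\gg\frac{\log m}m,\qquad m\log n=o(k\log m).
\end{equation}
All asymptotic bounds are uniform over the partitions considered. The rates in $o(\cdot)$ may depend on the fixed parameters $\beta$ and $\gamma$ introduced below.

\subsection{The upper bound}

\begin{proposition}\label{upperprop}
$\Delta(n,k)\le(1+o(1))r_*/8$.
\end{proposition}
\begin{proof}
Let $\xi$ be an MDL partition with $k$ blocks. For $A\ne B$, put
\[
r_{AB}=\frac2{|A||B|}\max\big\{x^TR_{AB}y:\ x\in\{\pm1\}^A,\ y\in\{\pm1\}^B\big\},
\]
and let $\bar r=n^{-2}\sum_{A\ne B}|A||B|r_{AB}$. Writing the indicators of $X$ and $Y$ as $(1+x)/2$ and $(1+y)/2$ shows that
\[
\disc(A,B)\le\tfrac18|A||B|r_{AB}+\tfrac14\big(\|R_{AB}1\|_1+\|R_{BA}1\|_1\big).
\]
By Claim \ref{cl-deg} of Theorem \ref{allthm} and \eqref{scales}, $\irr(G,\xi)\le\bar r/8+o(r_*)$.

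Let $x,y$ attain $r_{AB}$, and choose $(u,v)\in A\times B$ uniformly. Put $S=x_uy_v$, and let $T=\pm1$ according as $\{u,v\}$ is a link or not. Then $r_{AB}=\Cov(S,T)\le1$. This settles the case $\tau\ge\log2$. We may therefore assume $\tau<\log2$, so that $k\le m^2$ and $\log n\le3\log m$.

The gain of a refinement inside $[A,B]$ is $|A||B|$ times the mutual information between $T$ and the cell of $\{u,v\}$. If $x$ and $y$ are constant on the new blocks, the cell determines $S$. By Lemma \ref{covlem}, the gain inside $[A,B]$ is then at least
\[
I_{AB}:=|A||B|\psi(r_{AB}).
\]

Let $\omega=\min\{\log m,(k/m)^{1/3}\}\to\infty$ and $j=\lceil k/\omega\rceil$. Then $\omega m=o(j)$ and $j=o(k)$. Call a block \emph{moderate} if its size is at most $\omega m$. Fix a moderate block $B$ and a set $\cA$ of at most $j$ other moderate blocks. Cut each $A\in\cA$ along the vector $x$ that attains $r_{AB}$, and then break $B$ into singletons. By \eqref{cut}, \eqref{ell} and the concavity of the logarithm, each cut of a block $A$ costs at most
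\[
\omega m+C\log n+(1+o(1))(k+j)\log(2+\omega m^2)=(2+o(1))k\log m.
\]
By Lemma \ref{cutlem}(b), breaking $B$ costs at most $C\omega mk\log n=o(jk\log m)$. Hence
\[
\sum_{A\in\cA}I_{AB}\le(2+o(1))jk\log m.
\]
Cover the moderate blocks other than $B$ by $\lceil k/j\rceil$ sets $\cA$, and then sum over $B$. The ordered pairs of moderate blocks contribute at most $(2+o(1))k^3\log m$ to $\sum I_{AB}$.

At most $2k^2/\omega$ ordered pairs remain. For each of them, cutting only $A$ and $B$ gives $I_{AB}\le|A|+|B|+Ck\log n$. Their total is at most $2nk+Ck^3\omega^{-1}\log n=o(k^3\log m)$. By Jensen's inequality and $\psi(0)=0$,
\[
\psi(\bar r)\le n^{-2}\sum_{A\ne B}I_{AB}\le(1+o(1))\tau.
\]
By \eqref{psi}, this implies $\bar r\le(1+o(1))r_*$.
\end{proof}

\subsection{Graphs with hidden bipartitions}

\begin{construction}\label{constr}
Fix $\beta\in(0,1/10]$ and let $r=(1-4\beta)r_*$. By \eqref{psi},
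\begin{equation}\label{rchoice}
r^2m^2/2\le m^2\psi(r)\le2(1-4\beta)k\log m.
\end{equation}
Let $\xi$ be a partition of $V$ into $k$ blocks of sizes $\lfloor m\rfloor$ and $\bar m$. Label each pair of distinct blocks as \emph{full}, \emph{empty} or \emph{twisted}, in such a way that
\begin{itemize}
\item[(T1)] every block belongs to at least $(1-3\beta)k$ twisted pairs;
\item[(T2)] for all $A\ne A'$ there are at least $\beta^2k$ other blocks $B$ such that one of $\{A,B\}$ and $\{A',B\}$ is full and the other is empty.
\end{itemize}
Independent labels with probabilities $\beta,\beta,1-2\beta$ have these properties with probability tending to one, by Hoeffding's inequality and the union bound. Fix such a labelling.

Let $\sigma^B_u$, for $u\in V$ and $B\in\xi$, be uniform random signs, and let $\chi_{uv}=\chi_{vu}$ be random signs with mean $r$, all independent. We describe $G$ by writing $M_{uv}=1$ for a link and $M_{uv}=-1$ for a non-link. Set $M_{uv}=1$ across full pairs, and $M_{uv}=-1$ across empty pairs and inside blocks. If $u\in A$, $v\in B$ and $\{A,B\}$ is twisted, set
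\[
M_{uv}=\sigma^B_u\sigma^A_v\chi_{uv}.
\]
\end{construction}

We write $\sigma_A^B=(\sigma^B_u)_{u\in A}$, and $\bar M_c=2d_c-1$ for the average of $M$ over a cell $c$. Thus $H(d_c)=\log2-\psi(\bar M_c)$.

\begin{proposition}\label{irrprop}
With high probability, $\irr(G,\xi)\ge(1-3\beta-o(1))r/8$. If $0<\epsilon<\liminf r/2$, then with high probability only $o(k^2)$ twisted pairs are $\epsilon$-regular.
\end{proposition}
\begin{proof}
For a twisted pair, take $x=\sigma^B_A$ and $y=\sigma^A_B$. The signs divide $A\times B$ into four rectangles, so
\[
8\disc(A,B)\ge2x^TR_{AB}y\ge r|A||B|-\Big|\sum_{u,v}(\chi_{uv}-r)\Big|-\Big|\sum_ux_u\Big|\Big|\sum_vy_v\Big|.
\]
The subtracted terms have total expectation at most $2\bar m=o(rm^2)$. Sum over the twisted pairs, and use (T1) and Markov's inequality.

For the second claim, let $X=\{u:x_u=1\}$ and $Y=\{v:y_v=1\}$. In probability, $|X|/|A|$, $|Y|/|B|$ and $d(A,B)$ tend to $1/2$, while $d(X,Y)-(1+r)/2\to0$. So each twisted pair is $\epsilon$-regular with probability $o(1)$, and Markov's inequality applies again.
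\end{proof}

It remains to show that $\xi$ is the unique MDL partition of $G$. We exclude in turn partitions that mix blocks, refinements with many pieces per split block, and all other refinements.

\subsection{Partitions that mix blocks}

\begin{proposition}\label{mixprop}
With high probability, every MDL partition of $G$ refines $\xi$.
\end{proposition}
\begin{proof}
For a partition $\eta$, count its misplaced nodes by
\[
\mu=\sum_{P\in\eta}\Big(|P|-\max_{A\in\xi}|P\cap A|\Big).
\]
Let $W=\E M$. It vanishes on the $N_{\rm tw}$ node pairs that lie across twisted pairs of blocks, and it equals $M$ elsewhere. We first show that every function $f$ that is constant on the cells of $\eta$ satisfies
\begin{equation}\label{mix}
\sum_{\{u,v\}:\,W_{uv}\ne0}(W_{uv}-f_{uv})^2\ge\beta^2n\mu/4.
\end{equation}
In each $P\in\eta$, choose a maximal family of disjoint couples $u,u'$ whose members lie in different blocks of $\xi$. The unused nodes of $P$ lie in a single block of $\xi$, so there are at least $\mu/2$ couples in all. By (T2), each couple has at least $\beta^2n/2$ nodes $v$ with $W_{uv}=-W_{u'v}=\pm1$. As $f_{uv}=f_{u'v}$, the two corresponding squares add up to at least $2$. No node pair is used more than twice, and \eqref{mix} follows.

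Let $\Lambda(\eta)=\sum_cN_c\bar M_c^2$. By \eqref{psi}, $F(\eta)\ge\big(\binom n2-\Lambda(\eta)\big)\log2$. The random entries of $M$ are pairwise uncorrelated, so $\E N_c\bar M_c^2\le N_c\bar W_c^2+1$, where $\bar W_c$ is the average of $W$ over $c$. Pythagoras' theorem and \eqref{mix} give
\[
\E\Lambda(\eta)\le\binom n2-N_{\rm tw}-\frac{\beta^2n\mu}4+\binom{|\eta|+1}2.
\]
Changing one $\chi_{uv}$ changes $\Lambda(\eta)$ by at most $4$, and changing one $\sigma^B_u$ changes it by at most $4\bar m$. The squares of these bounds add up to $O(n^2m)=O(n^{2.5})$. By Lemma \ref{citedlem}(a), $\Lambda(\eta)>\E\Lambda(\eta)+n^{1.8}$ has probability at most $\exp(-n^{1.1}/C)$. There are at most $n^n$ partitions, and each cell contributes at least $\ell(0)$ to $K$. Therefore, with high probability, all $\eta$ satisfy
\[
L(G|\eta)\ge\Big(N_{\rm tw}+\frac{\beta^2n\mu}4-n^{1.8}\Big)\log2+(\ell(0)-\log2)\binom{|\eta|+1}2.
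\]
On the other hand,
\[
L(G|\xi)\le N_{\rm tw}\log2+Ck^2\log m+n\log k=N_{\rm tw}\log 2+o(n^2).
\]
Since $\ell(0)>\log2$, every MDL partition $\eta$ has $\mu=o(n)$ and $|\eta|=o(n)$.

The common refinement $\zeta=\eta\vee\xi$ arises from such an $\eta$ by cutting out sets of total size $\mu$, and $|\zeta|\le|\eta|+\mu=o(n)$. By Lemma \ref{cutlem}(b), its cost is at most $\mu\cdot o(n)$. Where $W\ne0$, the averages of $M$ over the cells of $\zeta$ equal $W$. Hence \eqref{gain} and \eqref{mix} show that its gain is at least $\beta^2n\mu/8$. The optimality of $\eta$ forces $\mu=0$.
\end{proof}

\subsection{Refinements with many pieces}

Let $\eta\ne\xi$ be a refinement of $\xi$. We call its blocks \emph{pieces}, reserving the word block for members of $\xi$. A block $A$ has $t_A$ pieces, and it is \emph{split} if $t_A\ge2$. We use the following notation:
\begin{itemize}
\item $J$ is the number of split blocks, and $U$ is the total number of their pieces;
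\item $\cT$ is the set of twisted pairs that contain a split block, so that $|\cT|\le Jk$;
\item $\cC$ is the set of cells of $\eta$ inside these pairs, and
\[
\nu=|\cC|=\sum_{\{A,B\}\in\cT}t_At_B\le U(k+U).
\]
\end{itemize}
The correlation of the pieces with the hidden signs is measured by
\[
z(P,B)=\frac1{|P|}\Big(\sum_{u\in P}\sigma_u^B\Big)^2,\qquad
Z_{AB}=\sum_{P\in\eta,\,P\subseteq A}z(P,B).
\]
Note that $Z_{AB}$ is the squared norm of the projection of $\sigma_A^B$ onto the vectors that are constant on pieces. In particular $Z_{AB}\le\bar m$.

For $c=[P,Q]\in\cC$ with $P\subseteq A$ and $Q\subseteq B$, write $\sqrt{N_c}\,\bar M_c=a_c+g_c$, where $a_c$ is the conditional expectation given $\sigma$. Then $a_c^2=r^2z(P,B)z(Q,A)$. Given $\sigma$, the variables $g_c$ are independent, have variance $1-r^2$, and are subgaussian in the sense of Lemma \ref{sglem}. Put
\[
\Xi=\sum_{\{A,B\}\in\cT}Z_{AB}Z_{BA},\qquad\Phi=\sum_{c\in\cC}N_c\bar M_c^2.
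\]

For union bounds, give each non-empty subset $P$ of a block the weight $\kappa(P)=|P|\log(e\bar m/|P|)+2\log n$. Give a family $\cP$ of such sets the sum $\kappa(\cP)$ of their weights. Since $\binom{\bar m}p\le(e\bar m/p)^p$, we have $\sum_Pe^{-\kappa(P)}\le2/n$, and so
\begin{equation}\label{kraft}
\sum_{\cP\ne\emptyset}e^{-\kappa(\cP)}\le e^{2/n}-1.
\end{equation}
Let $\kappa$ be the weight of the family of all pieces of split blocks. This family determines $\eta$. By concavity,
\begin{equation}\label{kappa}
\kappa\le\bar mJ\log(2eU/J)+2U\log n.
\end{equation}

\begin{lem}\label{uniflem}
Fix $\epsilon\in(0,1]$ and a sequence $b=b(n)\ge1$. With high probability, all refinements $\eta\ne\xi$ satisfy
\begin{align}
\sum_{c\in\cC}g_c^2&\le2\nu+4\kappa,\label{noise}\\
\Phi&\le(1+\epsilon)r^2\Xi+(1-r^2+\epsilon)\nu+C_\epsilon\kappa,\label{phi}\\
\sum_{\{A,B\}\in\cT}(Z_{AB}\wedge b)(Z_{BA}\wedge b)&\le(1+\epsilon)^2\nu+C_\epsilon b\kappa.\label{prod}
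\end{align}
\end{lem}
\begin{proof}
The first two bounds follow from Lemma \ref{sglem}, applied conditionally on $\sigma$, together with Lemma \ref{unionlem} and \eqref{kraft}.

The variable $Z_{AB}$ is a sum of $t_A$ independent squares of subgaussian variables of variance one. By Lemma \ref{sglem} with $a=0$, and the trivial bound $Z_{AB}\wedge b\le b$,
\[
\E e^{\theta(Z_{AB}\wedge b)}\le e^{(1+\epsilon)\theta(t_A\wedge b)}\qquad(0\le\theta\le\theta_\epsilon).
\]
Now take $\theta=\theta_\epsilon/(2b)$. Integrating first over $Z_{AB}$ and then over the independent variable $Z_{BA}$, we obtain
\[
\E e^{\theta(Z_{AB}\wedge b)(Z_{BA}\wedge b)}\le\E e^{(1+\epsilon)\theta(t_A\wedge b)(Z_{BA}\wedge b)}\le e^{(1+\epsilon)^2\theta t_At_B}.
\]
Different pairs of blocks are independent, so Lemma \ref{unionlem} gives \eqref{prod}.
\end{proof}

\begin{lem}\label{detlem}
Every refinement $\eta\ne\xi$ and every cell $c\in\cC$ satisfy
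\begin{align}
F(\xi)-F(\eta)&\le\sum_{c\in\cC}N_c\psi(\bar M_c)\le\Phi\log2,\label{detgain}\\
K(\eta)-K(\xi)&\ge\ell(0)\nu+\sum_{c\in\cC}\log(1+e_c)-2|\cT|\log m-o(Jk\log m),\label{detcost}\\
\log(1+e_c)&\ge\log(1+N_c/4)-\log(1+N_c\bar M_c^2).\label{detcell}
\end{align}
\end{lem}
\begin{proof}
Only the pairs in $\cT$ contribute to the gain, and each of them contributes at most $|A||B|\log2$ to $F(\xi)$. This gives \eqref{detgain}.

The entropy term of $K$ increases under refinement. At most $J(k+1)$ of the $\ell$-terms of $K(\xi)$ are affected. Each has the form $\ell(x)$ with $x\le\bar m^2$, and so it is at most $\log(1+x)+o(\log m)$. For a pair in $\cT$, this is at most $(2+o(1))\log m$. Any other affected term is replaced by terms whose sum is at least $\log(1+x)$, by subadditivity. This gives \eqref{detcost}.

Finally, either $e_c\ge N_c/4$ or $\bar M_c^2\ge1/4$, which gives \eqref{detcell}.
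\end{proof}

\begin{proposition}\label{leanprop}
There is a constant $C_0$, depending only on $\ell$, such that with high probability every refinement $\eta\ne\xi$ with $L(G|\eta)\le L(G|\xi)$ has $U\le C_0J$.
\end{proposition}
\begin{proof}
Choose $\epsilon\in(0,1]$ with $(\log2+\epsilon)(1+8\epsilon)\le\ell(0)$. Combining \eqref{phi} with \eqref{prod} for $b=\bar m$ gives $\Phi\le(1+8\epsilon)\nu+C(1+r^2m)\kappa$. By \eqref{kappa}, \eqref{rchoice} and \eqref{scales},
\begin{equation}\label{phibound}
\Phi\le(1+8\epsilon)\nu+\big(CJ\log(2eU/J)+o(U)\big)k\log m.
\end{equation}
Let $P$ be a piece of a split block $A$, and let $\{A,B\}$ be twisted. By subadditivity, the cells between $P$ and $B$ satisfy $\sum_c\log(1+N_c/4)\ge\log(1+|B|/4)$. Each cell is counted at most twice in this way, so (T1) gives, for large $n$,
\[
\sum_{c\in\cC}\log(1+N_c/4)\ge\tfrac14Uk\log m.
\]
Since $\log(1+e_c)\ge\epsilon\log(1+e_c)$, Lemma \ref{detlem} now yields
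\[
0\ge L(G|\eta)-L(G|\xi)\ge\ell(0)\nu-(\log2+\epsilon)\Phi+\Big(\frac\epsilon4U-3J\Big)k\log m.
\]
Insert \eqref{phibound}. By the choice of $\epsilon$, the total coefficient of $\nu$ is non-negative. We are left with $U/J\le C\log(2eU/J)$, which bounds $U/J$.
\end{proof}

\subsection{Refinements with few pieces}

Call a refinement $\eta\ne\xi$ \emph{lean} if $U\le C_0J$. By \eqref{kappa}, \eqref{noise} and \eqref{phibound}, with high probability all lean refinements satisfy
\begin{equation}\label{lean}
\nu\le CJk,\quad\kappa\le CJ(m+\log n),\quad\sum_{c\in\cC}g_c^2\le CJk,\quad\Phi\le CJk\log m.
\end{equation}
Fix $\gamma\in(0,1/8)$. A piece is \emph{big} if its size is at least $\gamma m$, and \emph{small} otherwise. Let $h_A\le2/\gamma$ be the number of big pieces of $A$. Define
\[
w_A=\begin{cases}\max\{2h_A-2,\,1\}&\text{if $A$ is split,}\\0&\text{otherwise,}\end{cases}
\qquad w=\sum_Aw_A\ge J.
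\]
We bound both the cost and the gain in terms of $w$.

\begin{proposition}\label{costprop}
With high probability, every lean refinement satisfies
\[
K(\eta)-K(\xi)\ge(1-3\beta-o(1))\,wk\log m.
\]
\end{proposition}
\begin{proof}
The function $\nu\log(1+\Phi/\nu)$ increases in both variables. By concavity and \eqref{lean},
\[
\sum_{c\in\cC}\log(1+N_c\bar M_c^2)\le\nu\log(1+\Phi/\nu)=o(Jk\log m).
\]
Group the pieces of each block $A$ into $q_A$ non-empty sets, at least $p_A$ of which have size at least $\gamma m$. This can be done with $(p_A,q_A)=(h_A,h_A)$ if $h_A\ge2$, with $(1,2)$ for the other split blocks, and with $(1,1)$ for unsplit blocks. In all cases $p_A+q_A=w_A+2$. By subadditivity, the cells inside a pair $\{A,B\}\in\cT$ satisfy
\begin{align*}
\sum_c\log(1+N_c/4)&\ge(p_Aq_B+p_Bq_A)\log m-C_\gamma\\
&\ge(2+w_A+w_B)\log m-C_\gamma,
\end{align*}
where we used $pq\ge p+q-1$. Insert these bounds into \eqref{detcell} and \eqref{detcost}. By (T1), $\sum_{\cT}(w_A+w_B)\ge(1-3\beta)kw$.
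\end{proof}

The next proposition determines the constant in Theorem \ref{mainthm}. It says that, on average, each additional big piece can collect the signal of at most one twisted pair, even when other blocks are broken up to help it.

\begin{proposition}\label{signalprop}
With high probability, every lean refinement satisfies
\[
\Xi\le\big(\tfrac12+C\gamma\log(1/\gamma)\big)wm^2+o(Jk\log m).
\]
\end{proposition}
\begin{proof}
If $m^2\le k$, then \eqref{prod} with $b=\bar m$, \eqref{lean} and \eqref{scales} give
\[
\Xi\le CJ(k+m^2+m\log n)=o(Jk\log m).
\]
Assume from now on that $m^2>k$, so that $\log n\le3\log m=o(m)$.

\smallskip
\emph{Step 1: strong correlations are rare.} Call a block $B$ a \emph{hub} if $t_B>\gamma^2m$. The set $\cH$ of hubs satisfies
\begin{equation}\label{hubs}
|\cH|\le U/(\gamma^2m)\le C_\gamma J/m.
\end{equation}
For $A\notin\cH$, define
\[
\cS_A=\{B\notin\cH:\ B\ne A,\ Z_{BA}>\gamma m\},\qquad\cN_A=\cH\cup\cS_A,
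\]
and let $s=\sum_{A\notin\cH}|\cS_A|$.

Apply Lemmas \ref{sglem} and \ref{unionlem} to all triples consisting of a block $B$, a partition of $B$ into $t_B$ pieces, and a non-empty set $\cA$ of blocks. There are at most $t^{\bar m}$ partitions of $B$ into $t$ pieces, so the weights $\bar m\log t_B+(2|\cA|+2)\log n$ are admissible. With high probability, all such triples satisfy
\[
\sum_{A\in\cA}Z_{BA}\le(2t_B+16\log n)|\cA|+4\bar m\log t_B.
\]
If $B\notin\cH$, then $2t_B+16\log n\le\gamma m/2$ for large $n$. Hence at most $16\gamma^{-1}\log t_B$ blocks $A$ have $Z_{BA}>\gamma m$. Summing over $B$ gives
\begin{equation}\label{heavy}
s\le16U/\gamma\le CJ/\gamma.
\end{equation}

Each pair in $\cT$ has at least one of three properties: both blocks are hubs; both $Z_{AB}$ and $Z_{BA}$ are at most $\gamma m$; or the pair can be ordered so that $A\notin\cH$ and $B\in\cN_A$. Pairs of the first kind contribute at most $|\cH|^2\bar m^2\le C_\gamma Jk$ to $\Xi$. For the second kind we use \eqref{prod} with $\epsilon=1$ and $b=\gamma m$, and \eqref{lean}. For the third we use $Z_{BA}\le\bar m$. Thus
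\begin{equation}\label{split}
\Xi\le C_\gamma Jk+C\gamma Jm^2+\bar m\sum_{A\notin\cH}\sum_{B\in\cN_A}Z_{AB}.
\end{equation}

We call $(\cH,(\cS_A)_A)$ the \emph{pattern} of $\eta$. A pattern is specified by a set of blocks and a set of ordered pairs of blocks. The weights $\pi=3(|\cH|+s+1)\log n$ therefore satisfy
\[
\sum_{\text{patterns}}e^{-\pi}\le n^{-3}(1+n^{-3})^{k+k^2}\to0.
\]
By \eqref{hubs} and \eqref{heavy}, the pattern of a lean refinement has $\pi\le C_\gamma J\log n=o(Jm)$.

Let $\eta^-$ be obtained from $\eta$ by merging the big pieces within each block, and define $Z^-_{AB}$ from $\eta^-$. Comparing the two nested projections gives
\begin{equation}\label{proj}
Z_{AB}=Z_{AB}^-+\|\Pi_A\sigma_A^B\|^2,
\end{equation}
where $\Pi_A$ is an orthogonal projection of rank $(h_A-1)_+\le w_A/2$.

\smallskip
\emph{Step 2: the small pieces.} The partition $\eta^-$ is determined by the family $\cP$ of small pieces, and
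\[
\kappa(\cP)\le U\big(\gamma m\log(2e/\gamma)+2\log n\big)\le C\gamma\log(1/\gamma)Jm.
\]
For a fixed pattern and a fixed $\cP$, the variables $z(P,B)$ with $P\in\eta^-$ and $B\in\xi$ are independent. Apply Lemmas \ref{sglem} and \ref{unionlem} with the weights $\pi+\kappa(\cP)$. With high probability, for all choices,
\[
\sum_{A\notin\cH}\sum_{B\in\cN_A}Z^-_{AB}\le2\sum_{A\notin\cH}t_A|\cN_A|+4\pi+4\kappa(\cP).
\]
The sum on the right is at most $(k+U)|\cH|+\gamma^2ms$. By \eqref{hubs} and \eqref{heavy},
\begin{equation}\label{smallpart}
\sum_{A\notin\cH}\sum_{B\in\cN_A}Z^-_{AB}\le C_\gamma Jk/m+C\gamma\log(1/\gamma)Jm.
\end{equation}

\smallskip
\emph{Step 3: the big pieces.} Let $\Gamma_A$ be the matrix with columns $\sigma^B_A$, $B\in\cN_A$. It depends on $\eta$ only through the pattern, and
\[
\sum_{B\in\cN_A}\|\Pi_A\sigma_A^B\|^2\le(h_A-1)_+\|\Gamma_A\|^2.
\]
With the constant $C_1$ of Lemma \ref{citedlem}(b), put
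\[
\rho_A=\big(\|\Gamma_A\|-\sqrt{\bar m}-C_1\sqrt{|\cN_A|}\big)_+^2.
\]
For a fixed pattern the $\rho_A$ are independent, and that lemma gives $\E e^{\rho_A/(2C_1)}\le3$. Apply Lemma \ref{unionlem} to all patterns and all sets of split blocks, with the weights $\pi+2J\log n$. With high probability, every lean refinement satisfies
\[
\sum_{A\notin\cH,\ A\text{ split}}\rho_A\le C(\pi+J\log n)=o(Jm).
\]
We have $\|\Gamma_A\|^2\le(1+\gamma)\bar m+C_\gamma(|\cN_A|+\rho_A)$ and $h_A\le2/\gamma$, and only split blocks have $h_A>1$. Therefore
\begin{equation}\label{bigpart}
\begin{split}
\sum_{A\notin\cH}\sum_{B\in\cN_A}\|\Pi_A\sigma_A^B\|^2
&\le\tfrac12(1+\gamma)\bar mw+C_\gamma(J|\cH|+s)+o(Jm)\\
&\le\tfrac12(1+\gamma)\bar mw+C_\gamma Jk/m+o(Jm).
\end{split}
\end{equation}
Insert \eqref{proj}, \eqref{smallpart} and \eqref{bigpart} into \eqref{split}. Since $J\le w$, $\bar m\sim m$ and $C_\gamma Jk=o(Jk\log m)$, the proposition follows.
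\end{proof}

\begin{proposition}\label{optprop}
With high probability, $\xi$ is the unique MDL partition of $G$.
\end{proposition}
\begin{proof}
By Propositions \ref{mixprop} and \ref{leanprop}, any other MDL partition is a lean refinement $\eta$. For $c=[P,Q]\in\cC$, the number $a_c/\sqrt{N_c}$ is $r$ times a product of two averages of signs. By \eqref{psi},
\[
N_c\psi(a_c/\sqrt{N_c})\le\psi(r)z(P,B)z(Q,A).
\]
Use \eqref{detgain} and Lemma \ref{pertlem}, and then Proposition \ref{signalprop}, \eqref{rchoice} and \eqref{lean}. This gives
\begin{align*}
F(\xi)-F(\eta)&\le(1+\gamma)\psi(r)\,\Xi+C_\gamma\sum_{c\in\cC}g_c^2\\
&\le\big(1-4\beta+C\gamma\log(1/\gamma)+o(1)\big)wk\log m.
\end{align*}
Choose $\gamma$ so small that $C\gamma\log(1/\gamma)<\beta/2$. For large $n$, the gain is then strictly smaller than the cost in Proposition \ref{costprop}. Hence $L(G|\eta)>L(G|\xi)$.
\end{proof}

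\appendix

\section{Entropy inequalities and tail bounds}\label{appsec}

\begin{lem}\label{covlem}
The mutual information of two $\{\pm1\}$-valued random variables $S$ and $T$ is at least $\psi(\Cov(S,T))$.
\end{lem}
\begin{proof}
We may assume that the covariance is positive. Keep the marginals $(p_s)$ and $(q_t)$ fixed. For $0\le x\le\Cov(S,T)$, let $I(x)$ be the mutual information of the law $p_{st}=p_sq_t+stx/4$. At the right endpoint this is the law of $(S,T)$. Put $a=\sqrt{p_{++}p_{--}}$ and $b=\sqrt{p_{+-}p_{-+}}$. In the interior of the interval, $I'(x)=\frac12\log(a/b)$. Since $a+b\le1/2$,
\[
x=4(a^2-b^2)\le\frac{a-b}{a+b}.
\]
Hence $I'(x)\ge\frac12\log\frac{1+x}{1-x}=\psi'(x)$. As $I(0)=\psi(0)=0$, the claim follows.
\end{proof}

\begin{lem}\label{pertlem}
For every $\gamma>0$ there is $C_\gamma$ such that $\psi(x+y)\le(1+\gamma)\psi(x)+C_\gamma y^2$ whenever $|x|\le1$ and $|x+y|\le1$.
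\end{lem}
\begin{proof}
The function $\psi(x)/x^2$ extends to a positive, uniformly continuous function on $[-1,1]$. So there is $\delta>0$ such that $|y|\le\delta|x|$ implies $\psi(x+y)\le(1+\gamma)\psi(x)$. Otherwise $\psi(x+y)\le(x+y)^2\le(1+1/\delta)^2y^2$.
\end{proof}

The following weighted union bound is the usual way of turning code lengths into uniform estimates; see Barron and Cover \cite{barron}. It is immediate from Markov's inequality.

\begin{lem}\label{unionlem}
Let $(Y_i)$ be a finite family of random variables with $\E e^{Y_i}\le1$, and let $\kappa_i$ be real weights. With probability at least $1-\sum_ie^{-\kappa_i}$, we have $Y_i\le\kappa_i$ for all $i$.
\end{lem}

Call $g$ \emph{subgaussian} if $\E e^{sg}\le e^{s^2/2}$ for all real $s$. By Hoeffding's lemma, a sum of $N$ independent signs with arbitrary means, centred and divided by $\sqrt N$, is subgaussian.

\begin{lem}\label{sglem}
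If $g$ is subgaussian, then $\E e^{(g^2-2)/4}\le1$. For every $\epsilon>0$ there is $\theta_\epsilon>0$ such that, for all subgaussian $g$, all real $a$ and all $\theta\in[0,\theta_\epsilon]$,
\[
\E e^{\theta(a+g)^2}\le\exp\big(\theta\big[(1+\epsilon)a^2+\E g^2+\epsilon\big]\big).
\]
\end{lem}
\begin{proof}
Let $Z$ be a standard normal variable independent of $g$. Then
\[
\E e^{g^2/4}=\E e^{gZ/\sqrt2}\le\E e^{Z^2/4}=\sqrt2<e^{1/2}.
\]
Together with $e^y\le1+y+y^2e^y$ for $y\ge0$, this gives $\E e^{2\theta g^2}\le1+2\theta\E g^2+C\theta^2$ for $\theta\le1/16$. By Cauchy--Schwarz,
\begin{align*}
\E e^{\theta(a+g)^2}&\le e^{\theta a^2}\big(\E e^{4\theta ag}\big)^{1/2}\big(\E e^{2\theta g^2}\big)^{1/2}\\
&\le\exp\big(\theta a^2+4\theta^2a^2+\theta\E g^2+C\theta^2\big).\qedhere
\end{align*}
\end{proof}

Finally, we quote two published inequalities.

\begin{lem}\label{citedlem}
{\rm(a)} {\rm(McDiarmid \cite{mcd})} Let $f$ be a function of independent random variables that changes by at most $b_i$ when the $i$th variable is changed. Then, for $t\ge0$,
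\[
P(f>\E f+t)\le\exp\Big(-2t^2\Big/\sum_ib_i^2\Big).
\]
{\rm(b)} {\rm(\cite[Theorem 5.39]{versh})} There is an absolute constant $C_1$ such that a $p\times q$ matrix $\Gamma$ of independent uniform signs satisfies, for $t\ge0$,
\[
P\big(\|\Gamma\|>\sqrt p+C_1\sqrt q+t\big)\le2e^{-t^2/C_1}.
\]
\end{lem}

\end{document}
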